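# Stability of variational inequalities beyond prox-regularity in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the persistence of an isolated solution of $w\in N(C(u),x)+\phi(v,x)$ in a real Hilbert space. We attach an index to the solution and prove that, when it is nonzero, all nearby problems have nearby solutions for the Clarke normal cone. The assumptions are local: continuity of $\phi$ and of the distance functions, subsmoothness compatible with the parameter, and a compactness condition of type $(S)_+$ which is void in finite dimension. This removes the finite dimensional range, prox-regularity and boundedness assumptions from a theorem of Sebbah. For prox-regular sets, under the same compactness condition, the prox-regularity constant may blow up, provided its product with the local Hausdorff distance tends to zero. Examples show that neither this threshold nor the constant in the compactness condition can be improved.

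## 1 Introduction

Many optimization and equilibrium problems lead to the inclusion

$$w\in N(C(u),x)+\phi(v,x).\tag{VI}$$

The unknown $x$ and the parameter $w$ belong to a real Hilbert space $\mathcal H\neq\{0\}$. The parameters $u,v$ belong to topological spaces $\mathcal U,\mathcal V$, the sets $C(u)\subseteq\mathcal H$ are nonempty and closed, and $N$ is a normal cone. When $\phi(v,\cdot)$ is a gradient, (VI) is the first order condition for a constrained minimum, but in games it is usually not a gradient. Given a solution $x_0$ for $(u_0,v_0,w_0)$, we ask whether all nearby parameters admit a solution near $x_0$.

Robinson [17] answered this question in finite dimension through the degree of a localized normal map, and Kien and Yao [11] carried the method to reflexive Banach spaces. Building on [19], Sebbah [18, Theorems 4.23 and 4.24] treated nonconvex sets in Hilbert space. He assumes that:

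- the sets $C(u)$ are uniformly prox-regular with a common constant;
- $C(\cdot)$ is Attouch-Wets continuous near $u_0$ and Hausdorff continuous at $u_0$;
- $C(u_0)$ is bounded and contains a single solution;
- the natural or the normal map has nonzero degree and differs from the identity by a map with finite dimensional range.

The last requirement already fails on the unit ball for a self-adjoint $\phi$ with two positive eigenvalues of infinite multiplicity.

Other methods cover other parts of the problem. The degrees for $(S)_+$ perturbations of maximal monotone operators [5, 10, 12, 13] need no finite dimensional range, but they apply to $N(C(u),\cdot)$ as it stands only for convex sets. Mordukhovich, Nghia and Pham [15] obtain unique stable solutions for compatibly prox-regular data when $\phi$ is Lipschitz and its modulus of strong monotonicity exceeds the threshold of prox-regularity. The existence theories [2, 7, 14] allow more general sets, but keep the set fixed and use compactness of the set or of a resolvent. The recent degree arguments of [16] concern prox-regular subdifferentials in finite dimension.

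This paper makes three contributions, which to our knowledge are new.

1. Theorem 3.5 proves that an isolated solution of nonzero index persists under three local hypotheses: continuity, compatible subsmoothness, and a condition of type $(S)_+$. No set has to be prox-regular or bounded, and the metric projections need not exist or be unique. The theorems of [18] follow after a change of $\phi$ (Remark 4.5).

2. Let $C(u)$ be locally prox-regular with constant $\rho(u)$, at local Hausdorff distance $h(u)$ from $C(u_0)$. The common bound on $\rho(u)$ assumed in [15, 18] can be replaced by $(1+\rho(u))h(u)\to0$, under the same $(S)_+$ condition. For a Lipschitz and strongly subregular problem, the perturbation of the set then moves solutions by $O(\sqrt{(1+\rho)h})$ (Theorem 4.3). The threshold and the rate are both attained in $\mathbb R^3$ (Example 4.6).

3. If $\rho(u)\le\rho$ and $h(u)\to0$, the hypotheses hold as soon as $\phi$ is a compact perturbation of a continuous strongly monotone map with modulus $\mu_1>\rho$ (Corollary 4.4). This is the inequality of [15], now required only modulo compact maps. It cannot be relaxed to $\rho<(1+\varepsilon)\mu_1$ for any $\varepsilon>0$ (Example 4.7).

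Several ideas are borrowed. Subsmooth sets were introduced by Aussel, Daniilidis and Thibault [1]. The use of the distance function as an exact penalty, with subgradients that stay away from zero outside the set, comes from [7, 9]. Section 2 is a variant of Browder's degree [5, 10]. Reductions of that degree to the Leray-Schauder degree go back to Berkovits and Mustonen [3], and the partition of unity argument is in the manner of [4]. For convex sets we claim little beyond what those degrees give.

Section 2 proves an abstract stability result. Section 3 applies it to (VI), and Section 4 discusses the hypotheses, prox-regular sets and sharpness.

## 2 A stability result for densely defined fields

We write $B(x,r)$ and $B[x,r]$ for open and closed balls, and $\rightharpoonup$ for weak convergence. As the parameter spaces are arbitrary, we use nets, and all nets in $\mathcal H$ are bounded. A map is *compact* if it is continuous with relatively compact range. We use the standard properties of the Leray-Schauder degree [8].

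In this section $\Omega=B(x_0,r)$ and $B=B[x_0,r]$.

### 2.1 Guides and degree

**Definition 2.1.** A *field* is a bounded set $G\subseteq B\times\mathcal H$ whose projection on the first factor is dense in $B$. For $0\le s<r$, an *$s$-guide* of $G$ is a compact map $k:B\to\mathcal H$ such that

$$\inf\{\langle g,z-k(z)\rangle:(z,g)\in G,\ |z-x_0|\ge s\}>0 .$$

By boundedness and density, an $s$-guide has no fixed point with $s\le|z-x_0|\le r$. A convex combination of an $s$-guide and an $s'$-guide is a $\max(s,s')$-guide. Hence, if $G$ has a guide $k$, the integer

$$\deg G:=\deg(I-k,\Omega,0)$$

does not depend on $k$. It vanishes if $G$ has a $0$-guide.

### 2.2 Persistence of zeros

Let $\mathcal T$ be a topological space with base point $t_0$, and let $(G_t)_{t\in\mathcal T}$ be fields with bounded union. A net of parameters is *admissible* if it converges to the base point or is constant. We assume:

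**(S)** If $(t_i)$ is admissible, $(z_i,g_i)\in G_{t_i}$, $z_i\rightharpoonup y$ and $\limsup\langle g_i,z_i-y\rangle\le0$, then $z_i\to y$.

Let $G^*(y)$ be the set of weak limits of nets $(g_i)$ with $(z_i,g_i)\in G_{t_i}$, $z_i\to y$ and $t_i\to t_0$. Define $G_t^*(y)$ in the same way with $t_i\equiv t$.

**Lemma 2.2.** *Let $0\le s<r$, and suppose that $0\notin\overline{\rm co}\,G^*(y)$ for all $y\in B$ with $|y-x_0|\ge s$. Then a single map is an $s$-guide of $G_t$ for all $t$ near $t_0$.*

*Proof.* Fix $y\in B$. For a neighbourhood $T$ of $t_0$ and a weak neighbourhood $W$ of $y$, put

$$\Lambda(T,W)=\{(g,\langle g,z-y\rangle):t\in T,\ (z,g)\in G_t,\ z\in W,\ |z-x_0|\ge s\}.$$

The weak closures of these sets in $\mathcal H\times\mathbb R$ form a decreasing directed family of weakly compact sets. Let $L$ be their intersection.

Each $(g,\ell)\in L$ is the limit of $(g_i,\langle g_i,z_i-y\rangle)$ along a net with $t_i\to t_0$, $z_i\rightharpoonup y$ and $|z_i-x_0|\ge s$. If $\ell\le0$, then $z_i\to y$ by (S), so that $\ell=0$, $|y-x_0|\ge s$ and $g\in G^*(y)$. Thus $\ell\ge0$ on $L$. By separation, there is $e\in\mathcal H$ with $\langle g,e\rangle>0$ whenever $(g,0)\in L$.

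On the weakly compact set $L\cap\{\langle g,e\rangle\le0\}$, the coordinate $\ell$ is positive, hence bounded away from zero. So for small $\lambda>0$ we have $\ell+\lambda\langle g,e\rangle>0$ on all of $L$. By compactness, this functional exceeds some $c_y>0$ on some $\Lambda(T_y,W_y)$, with $W_y$ weakly open. Setting $k_y=y-\lambda e$, we obtain

$$\langle g,z-k_y\rangle\ge c_y\quad\text{for }t\in T_y,\ (z,g)\in G_t,\ z\in W_y,\ |z-x_0|\ge s.$$

Cover the weakly compact set $B$ by $W_{y_1},\dots,W_{y_n}$, and take a subordinate weakly continuous partition of unity $(\psi_j)$. Then $k=\sum_j\psi_jk_{y_j}$ is an $s$-guide of $G_t$ for every $t\in\bigcap_jT_{y_j}$. ∎

**Theorem 2.3.** *Suppose that $0\notin\overline{\rm co}\,G^*(y)$ for all $y\in B\setminus\{x_0\}$, and let $0<s<r$. For $t$ near $t_0$, the fields $G_t$ have a common $s$-guide. If moreover $\deg G_{t_0}\ne0$, then for these $t$ there is $y\in B[x_0,s]$ with $0\in\overline{\rm co}\,G_t^*(y)$.*

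*Proof.* Lemma 2.2 gives the common guide $k$, so $\deg G_t=\deg G_{t_0}$. Suppose that $0\notin\overline{\rm co}\,G_t^*(y)$ for every $y\in B$. Lemma 2.2, applied to the parameter space $\{t\}$, then gives a $0$-guide of $G_t$, and the degree vanishes.

So, when the degree is nonzero, $0\in\overline{\rm co}\,G_t^*(y)$ for some $y\in B$. If $|y-x_0|>s$, the guide inequality would pass to the limit and give $\langle g,y-k(y)\rangle\ge c>0$ on $\overline{\rm co}\,G_t^*(y)$, which is impossible. ∎

## 3 Stability of solutions of variational inequalities through exact penalization

For a closed set $A$ and $x\in A$, the Fréchet normal cone $N^F(A,x)$ consists of the vectors $\nu$ with $\langle\nu,x'-x\rangle\le o(|x'-x|)$ as $x'\to x$ in $A$. It is contained in the Clarke normal cone $N^{Cl}(A,x)$. Both cones are closed and convex, and we take them to be empty outside $A$. We use two standard facts (see [6, Chapters 1 and 2]).

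**(F1)** A Lipschitz function on $\mathcal H$ has a Fréchet subgradient at a dense set of points. The points having a nearest point in a given nonempty closed set are dense.

**(F2)** If $x_i\to x$ and a bounded net $\nu_i\in N^F(A,x_i)$ converges weakly to $\nu$, then $\nu\in N^{Cl}(A,x)$. This follows from the closedness of the generalized gradient of $d_A$, which contains the Fréchet normals of norm at most one.

### 3.1 The hypotheses

For $t=(u,v,w)$, let $S^F(t)\subseteq S^{Cl}(t)$ be the solution sets of (VI) for the two cones. From now on, $t_0=(u_0,v_0,w_0)$ and **$x_0$ is an isolated point of $S^F(t_0)$**. Put $\nu_0=w_0-\phi(v_0,x_0)$, fix $R>0$, and let

$$\Gamma(u)=\{(x,\nu):x\in C(u)\cap B[x_0,R],\ \nu\in N^F(C(u),x)\cap B[\nu_0,R]\}.$$

We may replace $\mathcal U$ and $\mathcal V$ by neighbourhoods of $u_0$ and $v_0$ at any time.

**Hypothesis 1.** The map $\phi$ is continuous on $\mathcal V\times B[x_0,R]$. For each $z\in B[x_0,R]$, we have $d_{C(u)}(z)\to d_{C(u_0)}(z)$ as $u\to u_0$.

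**Hypothesis 2.** For each $y\in C(u_0)\cap B(x_0,R)$ and each $\theta>0$, there are neighbourhoods $U$ of $u_0$ and $Y$ of $y$ such that

$$\langle\nu,x'-x\rangle\le\theta|x'-x|\quad\text{for }u\in U,\ (x,\nu)\in\Gamma(u),\ x\in Y,\ x'\in C(u)\cap Y .$$

This is a directional and parametric form of subsmoothness. We call a single set $C(u)$ *subsmooth* if the constant family equal to $C(u)$ satisfies Hypothesis 2. The hypothesis does not require this for $u\ne u_0$.

**Hypothesis 3.** There are reals $\kappa,\mu$, with $\kappa<\mu$ or $\kappa=\mu=0$, such that for all admissible nets $(u_i)$ and $(v_i)$:

(i) if $(x_i,\nu_i)\in\Gamma(u_i)$ and $x_i\rightharpoonup x$, then $\liminf\big(\langle\nu_i,x_i-x\rangle+\kappa|x_i-x|^2\big)\ge0$;

(ii) if $z_i\rightharpoonup z$ in $B[x_0,R]$ and $\limsup\big(\langle\phi(v_i,z_i),z_i-z\rangle-\mu|z_i-z|^2\big)\le0$, then $z_i\to z$.

Part (ii) says that $\phi-\mu I$ is of class $(S)_+$. Hypothesis 3 always holds in finite dimension. All three hypotheses survive a decrease of $R$, and we assume them throughout this section.

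### 3.2 The penalized field

Fix $a\in(0,R]$, and keep the notation $B=B[x_0,r]$.

**Lemma 3.1.** *For every sufficiently small $r>0$ we have $5r<R$, $S^F(t_0)\cap B=\{x_0\}$, and*

$$2|\mu|\tau\le1,\qquad \mu-\kappa-2\mu\kappa\tau\ge0\qquad(0\le\tau\le5r/a).\tag{1}$$

*Moreover, there is a neighbourhood $\mathcal T$ of $t_0$ such that, for $(u,v,w)\in\mathcal T$,*

$$\langle\nu,x'-x\rangle\le\tfrac a4|x'-x|\quad\text{if }(x,\nu)\in\Gamma(u),\ x'\in C(u),\ x,x'\in B(x_0,5r),\tag{2}$$

$$|\phi(v,z)-w+\nu_0|\le a^2/(4R)\quad\text{if }z\in B,\tag{3}$$

$$(|\nu_0|+a)\,d_{C(u)}(x_0)<ar,\qquad\langle\nu_0,x-x_0\rangle\le ar\quad\text{if }x\in C(u)\cap B[x_0,4r].\tag{4}$$

*Proof.* Only the last inequality is not immediate from the hypotheses. Put $\lambda=16r/a$ and $z_\lambda=x_0+\lambda\nu_0$. Since $\nu_0$ is a Fréchet normal, every $x\in C(u_0)\cap B[x_0,2\lambda|\nu_0|]$ satisfies $|x-z_\lambda|^2\ge\lambda^2|\nu_0|^2-o(\lambda^2)$. The other points of $C(u_0)$ are at distance at least $\lambda|\nu_0|$ from $z_\lambda$. Hence, for small $r$,

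$$\lambda^2|\nu_0|^2-d_{C(u)}^2(z_\lambda)<16r^2$$

at $u=u_0$, and by Hypothesis 1 also for $u$ near $u_0$. For $x\in C(u)\cap B[x_0,4r]$, expanding $|x-z_\lambda|^2\ge d^2_{C(u)}(z_\lambda)$ gives $2\lambda\langle\nu_0,x-x_0\rangle\le32r^2=2\lambda ar$. ∎

For $t=(u,v,w)\in\mathcal T$, let $G_t$ be the set of pairs $(z,\phi(v,z)-w+\nu)$ with $z\in B$ and

$$z=x+\tau m,\qquad m=\nu-\nu_0,\qquad(x,\nu)\in\Gamma(u),\qquad|x-x_0|\le4r,\tag{5}$$

where either $\tau=0$, or $\tau>0$ and $|m|\ge a$. Note that $\tau\le5r/a$. By (3), the sets $G_t$ have bounded union, and $(x,0)\in G_t$ for every $x\in S^F(t)\cap B$.

**Lemma 3.2.** *Each $G_t$ is a field.*

*Proof.* Put $A=C(u)\cap B[x_0,4r]$, which is nonempty by (4), and

$$j(y)=\langle\nu_0,y\rangle+a|y|,\qquad E(z)=\inf_{x\in A}j(z-x).$$

The function $E$ is Lipschitz. By (F1), it suffices to obtain (5) at each $z\in\Omega$ where $E$ has a Fréchet subgradient $\nu$. Put $m=\nu-\nu_0$. Since $E(z+y)\le E(z)+j(y)$, we have $|m|\le a$.

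Take a minimizing sequence $x_n\in A$ such that $y_n=z-x_n$ satisfies $|y_n|\to d$. For $0<\lambda<1$, uniformly in $n$,

$$(1-\lambda)j(y_n)\ge E(z-\lambda y_n)\ge E(z)-\lambda\langle\nu,y_n\rangle-o(\lambda).$$

Letting $n\to\infty$ and then $\lambda\to0$ gives $\liminf\langle m,y_n\rangle\ge ad$. Therefore

$$\limsup|ay_n-dm|^2\le d^2(|m|^2-a^2)\le0.$$

So $x_n$ converges to the minimizer $x=z-\tau m$, where $\tau=d/a$, and either $\tau=0$ or $|m|=a$. For $x'\in A$ we have $E(z+x'-x)\le j(z-x)=E(z)$, whence $\nu\in N^F(A,x)$.

It remains to see that $|x-x_0|<4r$, for then $\nu\in N^F(C(u),x)$. The first part of (4) gives $E(z)<j(z-x_0)+ar$. If $|x-x_0|=4r$, the second part gives $j(z-x)-j(z-x_0)\ge-ar+2ar$, a contradiction. ∎

**Lemma 3.3.** *The family $(G_t)$ satisfies* (S)*. Moreover, for $y\in B$ and $t\in\mathcal T$:*

*(a) if $0\in\overline{\rm co}\,G^*(y)$, then $y=x_0$;*

*(b) if $0\in\overline{\rm co}\,G_t^*(y)$, then $y\in S^{Cl}(t)$, and $y\in S^F(t)$ when $C(u)$ is subsmooth.*

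*Proof. Step 1: condition* (S). Let $(t_i)$ be admissible, let $(z_i,g_i)\in G_{t_i}$ with $z_i\rightharpoonup y$, and write $z_i=x_i+\tau_im_i$ as in (5). Every subnet has a further subnet along which $x_i\rightharpoonup x$, $m_i\rightharpoonup m$, $\tau_i\to\tau$, and the limits

$$\alpha^2=\lim|x_i-x|^2,\qquad\beta^2=\lim|m_i-m|^2,\qquad\gamma=\lim\langle m_i-m,x_i-x\rangle$$

exist. Then $y=x+\tau m$, and $\gamma\ge-\kappa\alpha^2$ by Hypothesis 3(i). Also

$$\Delta^2:=\lim|z_i-y|^2=\alpha^2+2\tau\gamma+\tau^2\beta^2,\qquad q:=\lim\langle\nu_i,z_i-y\rangle=\gamma+\tau\beta^2 .$$

Using (1), we get

$$q+\mu\Delta^2=(1+2\mu\tau)\gamma+\mu\alpha^2+\tau(1+\mu\tau)\beta^2\ge\tfrac12\tau\beta^2.\tag{6}$$

If $\limsup\langle g_i,z_i-y\rangle\le0$, then $\limsup\langle\phi(v_i,z_i),z_i-y\rangle\le-q\le\mu\Delta^2$. By Hypothesis 3(ii), $z_i\to y$ along the subnet. This proves (S).

*Step 2: the limit sets.* We treat (a) and (b) together. Let $(D,\bar t)$ stand for $(G^*(y),t_0)$ or for $(G_t^*(y),t)$, and write $\bar t=(\bar u,\bar v,\bar w)$.

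Take $g\in D$ and a net defining it, and pass to a subnet as in Step 1. Now $z_i\to y$, so $q=\Delta=0$, and (6) gives $\tau\beta^2=0$. Hence $\tau_im_i\to\tau m$ and $x_i\to x$ in norm, and $|m|\ge a$ if $\tau>0$.

By Hypothesis 1 (or trivially, for a constant net), $x\in C(\bar u)$, and each point of $C(\bar u)\cap B(x_0,R)$ is a limit of points of $C(u_i)$. So (2) passes to the limit. We have thus associated with $g$ a triple $(x,m,\tau)$ such that

$$g=\phi(\bar v,y)-\bar w+\nu_0+m,\qquad y=x+\tau m,\qquad|m|\le R,$$

$$\langle\nu_0+m,x'-x\rangle\le\tfrac a4|x'-x|\quad\text{for all }x'\in C(\bar u)\cap B(x_0,5r).$$

*Step 3: the penalty is exact.* Suppose that one of these triples, $(x',m',\tau')$, has $\tau'>0$. Let $(x,m,\tau)$ be any of them. Add their two inequalities and use $x-x'=\tau'm'-\tau m$ to obtain

$$\langle m-m',\tau m-\tau'm'\rangle\le\tfrac a2(\tau|m|+\tau'|m'|).$$

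After expansion,

$$(\tau+\tau')\langle m,m'\rangle\ge\tau|m|\big(|m|-\tfrac a2\big)+\tau'|m'|\big(|m'|-\tfrac a2\big)\ge(\tau+\tau')\tfrac{a^2}2 .$$

With (3), this gives $\langle g,m'\rangle\ge a^2/4$ for every $g\in D$. Hence $0\notin\overline{\rm co}\,D$.

*Step 4: conclusion.* Let $0\in\overline{\rm co}\,D$. Then $D\neq\emptyset$ and all triples have $\tau=0$. So $y\in C(\bar u)$, and $\bar w-\phi(\bar v,y)$ lies in the closed convex hull of weak limits $\nu$ of nets $(\nu_i)$ with $(x_i,\nu_i)\in\Gamma(u_i)$ and $x_i\to y$.

In case (a), the inequality of Hypothesis 2 at $y$ passes to the limit as in Step 2, for every $\theta$. So each such $\nu$ belongs to the closed convex cone $N^F(C(u_0),y)$. Thus $y\in S^F(t_0)\cap B=\{x_0\}$. The same argument gives $y\in S^F(t)$ in case (b) when $C(u)$ is subsmooth. In general, (F2) gives $y\in S^{Cl}(t)$. ∎

### 3.3 The stability theorem

By Lemmas 2.2 and 3.3, $G_{t_0}$ has an $s$-guide for every $s\in(0,r)$.

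**Definition 3.4.** The *index* of $x_0$ is $\operatorname{ind}(x_0)=\deg G_{t_0}$.

The index depends only on the unperturbed problem. It is defined as soon as the hypotheses hold with $\mathcal U=\{u_0\}$ and $\mathcal V=\{v_0\}$.

It does not depend on $r$, $a$ or $R$. Indeed, if $r'<r$, an $r'/2$-guide of the field of radius $r$ restricts to a guide of the field of radius $r'$, and the degrees agree by excision. For two choices $(R_1,a_1)$, $(R_2,a_2)$ and a small common $r$, both fields are contained in the field built with $(\max R_j,\min a_j)$, so they have a common guide.

**Theorem 3.5.** *Let $x_0$ be an isolated point of $S^F(t_0)$. Assume Hypotheses 1, 2 and 3, and $\operatorname{ind}(x_0)\ne0$. Let $r$ be as in Lemma 3.1. For every $\varepsilon\in(0,r)$ there is a neighbourhood of $t_0$ on which, with $t=(u,v,w)$:*

*(a) $S^{Cl}(t)\cap B[x_0,\varepsilon]\ne\emptyset$;*

*(b) $S^F(t)\cap B[x_0,\varepsilon]\ne\emptyset$ whenever $C(u)$ is subsmooth;*

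*(c) $S^F(t)\cap B[x_0,r]\subseteq B(x_0,\varepsilon)$.*

*In particular, if all the sets $C(u)$ are subsmooth, then $t\mapsto S^F(t)\cap B[x_0,r]$ has nonempty values near $t_0$ and is both lower and upper semicontinuous at $t_0$.*

*Proof.* By Lemmas 3.2 and 3.3, Theorem 2.3 applies with $s=\varepsilon$. Together with Lemma 3.3(b), it gives (a) and (b). If $x\in S^F(t)\cap B$, then $(x,0)\in G_t$. Since $G_t$ has an $\varepsilon$-guide, this forces $|x-x_0|<\varepsilon$. ∎

### 3.4 Computation of the index

Put $f=\phi(v_0,\cdot)-w_0$. Part (b) below shows that the index extends the degree of the natural map.

**Proposition 3.6.** *(a) If $f$ is Lipschitz near $x_0$ and $\langle f(x)+\nu,x-x_0\rangle\ge0$ for all $(x,\nu)\in\Gamma(u_0)$, then $\operatorname{ind}(x_0)=1$.*

*(b) Suppose that $\langle\nu-\nu',x-x'\rangle\ge-\rho|x-x'|^2$ on $\Gamma(u_0)$, with $\rho\ge0$. Let $\delta>0$ satisfy $\rho\delta<1$. Let $p$ be a compact map from a neighbourhood of $x_0$ into $C(u_0)$ such that $p(x_0)=x_0$ and*

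$$z-\delta f(z)-p(z)\in N^F(C(u_0),p(z)).$$

*Then $\operatorname{ind}(x_0)=\deg(I-p,B(x_0,r),0)$ for small $r$.*

*Proof.* Let $(z,g)\in G_{t_0}$, with $z=x+\tau m$ as in (5).

(a) Let $L$ be a Lipschitz constant of $f$, and take $r$ with $5Lr\le a$. Since $g=f(z)-f(x_0)+m$,

$$\langle g,z-x_0\rangle=\langle f(x)+\nu,x-x_0\rangle+\langle f(z)-f(x),x-x_0\rangle+\tau\langle g,m\rangle\ge\tau|m|(a-5Lr)\ge0 .$$

So, if $k$ is a guide, then so is $\lambda k+(1-\lambda)x_0$ for $0<\lambda\le1$. For $\lambda=0$ this map has no fixed point on the sphere either, and $I-x_0$ has degree $1$.

(b) Write $p=p(z)$ and $\nu'=(z-p)/\delta-f(z)$. For small $r$ we have $(p,\nu')\in\Gamma(u_0)$ and $|\nu'-\nu_0|\le a/2$. Since $g=(z-p)/\delta+\nu-\nu'$ and $z-p=(x-p)+\tau m$,

$$\langle g,z-p\rangle\ge\delta^{-1}|z-p|^2-\rho|z-p-\tau m|^2+\tfrac\tau2|m|^2 .$$

Choose $\varepsilon>0$ with $c=\delta^{-1}-\rho(1+\varepsilon)>0$, and take $r$ so small that $\rho(1+1/\varepsilon)5r/a\le1/2$. The right-hand side is then at least $c|z-p|^2$.

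The fixed points of $p$ belong to $S^F(t_0)$. By compactness, $|z-p(z)|$ is therefore bounded away from zero for $r/2\le|z-x_0|\le r$. Hence $p$ is a guide. ∎

## 4 Prox-regularity and the three hypotheses

Consider the condition, with $\rho(u)\ge0$,

$$\langle\nu,x'-x\rangle\le\tfrac{\rho(u)}2|x'-x|^2\quad\text{for }(x,\nu)\in\Gamma(u),\ x'\in C(u)\cap B[x_0,R].\tag{P}$$

It implies that $C(u)$ is subsmooth. Local prox-regularity with compatible parametrization [18, Definition 4.2] gives (P) with a constant $\rho$, after rescaling the normals and decreasing $R$.

### 4.1 Sufficient conditions

**Lemma 4.1.** *(a) Hypothesis 3(i) holds with $\kappa=0$ if the normals occurring in the sets $\Gamma(u)$ lie in one compact set. It also holds with $\kappa=0$ if the sets $C(u)$ are convex, Hypothesis 1 holds, and weak limits of nets $x_i\in C(u_i)$ with $u_i\to u_0$ belong to $C(u_0)$.*

*(b) Under* (P)*, Hypothesis 3(i) holds along the constant net $u$ with $\kappa=\rho(u)$.*

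*(c) Let $\phi=\phi_1+\phi_2$ on $\mathcal V\times B[x_0,R]$, with both terms continuous, and suppose that*

$$\langle\phi_1(v,z)-\phi_1(v,z'),z-z'\rangle\ge\mu_1|z-z'|^2 .$$

*Suppose also that $\phi_2(v_i,z_i)$ has a convergent subnet whenever $(v_i)$ is admissible, as happens if $\phi_2$ is compact. Then Hypothesis 3(ii) holds for every $\mu<\mu_1$.*

*Proof.* (a) In the first case, $\langle\nu_i,x_i-x\rangle\to0$. In the second case, choose $y_i\in C(u_i)$ with $y_i\to x$. Then $\langle\nu_i,x_i-x\rangle\ge\langle\nu_i,y_i-x\rangle\to0$.

(b) Pass to a subnet on which $(\nu_i)$ converges weakly and the limits $\gamma=\lim\langle\nu_i,x_i-x\rangle$ and $\alpha^2=\lim|x_i-x|^2$ exist. By (P),

$$\langle\nu_i-\nu_l,x_i-x_l\rangle\ge-\rho(u)|x_i-x_l|^2.$$

Taking the limit in $l$ and then in $i$ gives $2\gamma\ge-2\rho(u)\alpha^2$.

(c) The net $\phi_1(v_i,z)$ converges in norm. So $\langle\phi(v_i,z_i),z_i-z\rangle\ge\mu_1|z_i-z|^2+o(1)$ along any subnet on which $\phi_2(v_i,z_i)$ converges. ∎

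**Example 4.2.** Let $\mathcal H=H_0^1(0,1)\times\mathbb R$, $\mathcal U=[0,1]$ and $u_0=0$. Let $C(u)$ be the epigraph of

$$F_u(\psi)=-\int_0^1|\psi-u|^{3/2}.$$

The set $C(0)$ is not prox-regular at the origin. However, $F_u\to F_0$ uniformly on bounded sets, which gives the convergence of the distance functions. The gradient $\nabla F_u(\psi)$ is continuous in $(u,\psi)$, which gives Hypothesis 2 by the mean value theorem. It also maps bounded sets to relatively compact ones, so Hypothesis 3(i) holds with $\kappa=0$. Thus the three hypotheses hold for every $\phi$ as in Lemma 4.1(c) with $\mu_1>0$.

### 4.2 Stability theorems for prox-regular sets

Define

$$h(u)=\max\Big\{\sup_{C(u)\cap B[x_0,R]}d_{C(u_0)},\ \sup_{C(u_0)\cap B[x_0,R]}d_{C(u)}\Big\},\qquad\eta(u)=\sqrt{(1+\rho(u))h(u)},$$

where a supremum over the empty set is $0$. Attouch-Wets continuity at $u_0$ implies $h(u)\to0$.

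**Theorem 4.3.** *Let $x_0$ be isolated in $S^F(t_0)$, and let $\phi$ be continuous on $\mathcal V\times B[x_0,R]$. Suppose that:*

*(i)* (P) *holds for every $u$, and $\eta(u)\to0$ as $u\to u_0$;*

*(ii) Hypothesis 3 holds, its first part being required only for constant nets.*

*Then Hypotheses 1, 2 and 3 hold with $R/4$ in place of $R$. Consequently, if $\operatorname{ind}(x_0)\ne0$ and $r$ is small, the map $t\mapsto S^F(t)\cap B[x_0,r]$ has nonempty values near $t_0$ and is continuous at $t_0$.*

*Suppose in addition that $\phi(v_0,\cdot)$ is Lipschitz on $B[x_0,R]$ and that, for some $K$,*

$$|y-x_0|\le K|\phi(v_0,y)-w_0+\xi|\quad\text{for all }(y,\xi)\in\Gamma(u_0).\tag{7}$$

*Then there is $c$ such that, for $t$ near $t_0$ and all $x\in S^F(t)\cap B[x_0,r]$,*

$$|x-x_0|\le c\big(\eta(u)+|w-w_0|+|\phi(v,x)-\phi(v_0,x)|\big).\tag{8}$$

*Proof.* Let $\Gamma'(u)$ be defined with $R/4$. Write $\rho=1+\rho(u)$, $h=h(u)$ and $\eta=\eta(u)$. We take $u$ so near $u_0$ that $\eta$ is small. In particular $h=\eta^2/\rho\le\eta/\rho$. The letter $c$ denotes constants independent of $u$.

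*Step 1.* We claim that for each $(x,\nu)\in\Gamma'(u)$ there is $(y,\xi)\in\Gamma(u_0)$ with

$$|y-x|\le c\eta/\rho,\qquad|\xi-\nu|\le c\eta.\tag{9}$$

If $h=0$, take $(y,\xi)=(x,\nu)$. Otherwise put $\lambda=1/(2\rho)$, $z=x+\lambda\nu$ and $A=C(u_0)\cap B[x_0,R/2]$. By (F1), some $z'\in B[z,h]$ has a nearest point $y$ in $A$. Choose $y'\in C(u)$ with $|y'-y|\le2h$. Since $d_A(x)\le2h$, we have $|y'-z|\le\lambda|\nu|+6h$. On the other hand, (P) gives

$$|y'-z|^2=|y'-x|^2-2\lambda\langle\nu,y'-x\rangle+\lambda^2|\nu|^2\ge\tfrac12|y'-x|^2+\lambda^2|\nu|^2 .$$

Hence $\frac12|y'-x|^2\le12\lambda|\nu|h+36h^2\le c\eta^2/\rho^2$, which gives the first bound in (9).

In particular $y\in B(x_0,R/2)$, so $\xi=(z'-y)/\lambda$ is a Fréchet normal to $C(u_0)$ at $y$. Finally $|\xi-\nu|\le2\rho(h+|y-x|)\le c\eta$. This proves the claim.

*Step 2.* For small $h$ we have $|d_{C(u)}-d_{C(u_0)}|\le h$ on $B[x_0,R/4]$, which gives Hypothesis 1. By (9), Hypothesis 3(i) for nets $u_i\to u_0$ follows from the case of the constant net $u_0$.

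To verify Hypothesis 2, take $(x,\nu)\in\Gamma'(u)$ and $x'\in C(u)\cap B[x_0,R/2]$, and put $\ell=|x'-x|$. If $\ell\le\sqrt\eta/\rho$, then (P) gives $\langle\nu,x'-x\rangle\le\sqrt\eta\,\ell$.

Otherwise, choose $y''\in C(u_0)$ with $|y''-x'|\le2h$. By (9), and by (P) at $u_0$,

$$\langle\nu,x'-x\rangle\le\langle\xi,y''-y\rangle+c\eta\ell+c\eta/\rho\le\rho(u_0)\ell^2+c\eta\ell+c\eta/\rho ,$$

and now $\eta/\rho\le\sqrt\eta\,\ell$. In both cases

$$\langle\nu,x'-x\rangle\le\big(\rho(u_0)\ell+c\sqrt\eta\big)\ell .$$

This proves Hypothesis 2. Each $C(u)$ is subsmooth, so Theorem 3.5 gives the stability statement.

*Step 3.* Let $x\in S^F(t)\cap B[x_0,r]$ and $\nu=w-\phi(v,x)$. By (3), $(x,\nu)\in\Gamma'(u)$. With $(y,\xi)$ as in (9),

$$|\phi(v_0,y)-w_0+\xi|\le c\eta+|w-w_0|+|\phi(v,x)-\phi(v_0,x)| .$$

Now (7) and (9) give (8). ∎

In finite dimension, assumption (ii) is automatic. In any dimension, Lemma 4.1(b) and (c) give the following consequence.

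**Corollary 4.4.** *Let $x_0$ be isolated in $S^F(t_0)$. Suppose that* (P) *holds with a constant $\rho$, that $h(u)\to0$, and that $\phi$ is as in Lemma 4.1(c) with $\mu_1>\rho$. Then $\operatorname{ind}(x_0)$ is defined. If it is nonzero and $r$ is small, the map $t\mapsto S^F(t)\cap B[x_0,r]$ has nonempty values near $t_0$ and is continuous at $t_0$.*

**Remark 4.5.** We explain how to recover [18, Theorem 4.23]. There, with $P_{C(u)}$ the metric projection, the map

$$p(u,v,x)=P_{C(u)}\big(x+\delta(w_0-\phi(v,x))\big)$$

is continuous and bounded with finite dimensional range, and its fixed points are the solutions of (VI).

Apply Corollary 4.4 to $\tilde\phi((u,v),x)=x-p(u,v,x)$ with right-hand side $0$, and use the same $u$ in $C$ and in $\tilde\phi$. Then $\nu_0=0$ and $\mu_1=1$. If $\rho_1$ is the constant of prox-regularity for unit normals, (P) holds with $\rho=\rho_1R$, which is less than $1$ for small $R$.

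A solution of the new problem satisfies $p-x\in N^F(C(u),x)$, whence $|p-x|^2\le\frac{\rho_1}2|p-x|^3$. Near $(u_0,v_0,x_0)$, it is therefore a fixed point of $p$. Proposition 3.6(b) with step size $1$, together with excision, identifies the index with the degree that is assumed nonzero in [18].

Theorem 4.24 of [18], read with the factor $\delta$ of its normal map, assumes that $K_v\circ P_{C(u)}$ has finite dimensional range, where $K_v(x)=x+\delta(w_0-\phi(v,x))$. The same argument applies to $p=P_{C(u)}\circ K_v\circ P_{C(u)}$. This map has convergent subnets along admissible nets, by continuity of the projection. The two degrees agree by the commutativity of the Leray-Schauder index [8].

### 4.3 Sharpness

**Example 4.6 (the threshold $\rho h\to0$).** In $\mathbb R^3$, take

$$\phi(x)=(-x_2,x_1,1),\qquad w_0=0,\qquad C(u_0)=\{x_3\ge0\},\qquad R=1/2.$$

The origin is the only solution. The pairs in $\Gamma(u_0)$ have the form $((x_1,x_2,0),(0,0,-\lambda))$. Hence (7) holds with $K=1$, and the index is $1$ by Proposition 3.6(a).

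Let $\bar h$ and $\bar\rho$ be arbitrary positive functions of $u\ne u_0$, with $\bar h(u)\to0$. Put

$$C(u)=\Big\{x:\ x_3\ge\bar h\sin\Big(\sqrt{\bar\rho/\bar h}\;x_1\Big)\Big\}.$$

Then $h(u)\le\bar h(u)$, and Taylor's formula gives (P) with $\rho(u)=\frac32\bar\rho(u)$.

Since $\phi$ does not vanish, a solution lies on the boundary. There, (VI) reads

$$x_1=0,\qquad x_2=\sqrt{\bar\rho\bar h}\,\cos\Big(\sqrt{\bar\rho/\bar h}\;x_1\Big).$$

The only solution is thus $\big(0,\sqrt{\bar\rho\bar h},0\big)$. The solution map is lower semicontinuous at $u_0$ if and only if $\bar\rho\bar h\to0$, and the order of (8) is attained when $\bar\rho\ge1$.

So $\bar\rho\bar h\to0$ is exactly the condition on a pair of moduli that guarantees stability for all families obeying them in Theorem 4.3. The choice $\bar\rho\bar h=\varepsilon^2$ gives boundaries of slope at most $\varepsilon$. It shows that Hypothesis 2 cannot be weakened to a single small value of $\theta$.

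**Example 4.7 (the inequality $\rho<\mu_1$).** Let $\mathcal H=L^2(0,1)\times\mathbb R$, let $b$ be the identity function on $(0,1)$, and let $0<\varepsilon<1/2$. For $u\in[0,1]$, let $C(u)$ be the epigraph of

$$F_u(\psi)=\tfrac12\int_0^1(b+\varepsilon-1)\psi^2-u\langle b,\psi\rangle-2\varepsilon u\sqrt{u^2+|\psi|^2}.$$

Take $\phi(\psi,\sigma)=(\psi,1)$, $u_0=0$, $w_0=0$, $x_0=0$ and $R=\varepsilon$. On balls, $\phi$ is a compact perturbation of the identity, so $\mu_1=1$. Clearly $h(u)\to0$.

The Hessian of $F_0$ is at least $-(1-\varepsilon)I$, and that of $F_u$ is at least $-(1+\varepsilon)I$. The normals in $\Gamma(u)$ are $\lambda(\nabla F_u(\psi),-1)$ with $|\lambda-1|\le\varepsilon$. Hence (P) holds with $\rho(0)=1-\varepsilon^2$ and $\rho(u)=(1+\varepsilon)^2$ for $u>0$.

The solutions of (VI) correspond to those of $\psi+\nabla F_u(\psi)=0$. For $u=0$ the only one is $\psi=0$. Its index is defined because $\rho(0)<1$. It equals $1$ by Proposition 3.6(a), since on $\Gamma(0)$

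$$\langle\phi(x)+\nu,x\rangle=|\psi|^2+(1+\lambda)F_0(\psi)\ge\Big(1-\tfrac{(2+\varepsilon)(1-\varepsilon)}2\Big)|\psi|^2\ge0 .$$

For $u>0$ the equation is

$$(b+c)\psi=ub,\qquad c=\varepsilon\Big(1-\frac{2u}{\sqrt{u^2+|\psi|^2}}\Big)\in[-\varepsilon,\varepsilon).$$

If $c\ge0$, then $0\le\psi\le u$ almost everywhere, so $|\psi|\le u$ and $c<0$, a contradiction. If $c<0$, then $ub/(b+c)$ is not square integrable. So (VI) has no solution at all for $u>0$.

All the assumptions of Corollary 4.4 hold, except that $\rho=(1+\varepsilon)^2\mu_1$. As $\varepsilon$ is arbitrary, the constant $1$ in the condition $\rho/\mu_1<1$ cannot be increased. We do not settle the case $\rho=\mu_1$.

## References

[1] D. Aussel, A. Daniilidis and L. Thibault, *Subsmooth sets: functional characterizations and related concepts*, Trans. Amer. Math. Soc. **357** (2005), 1275–1301.

[2] H. Ben-El-Mechaiekh and W. Kryszewski, *Equilibria of set-valued maps on nonconvex domains*, Trans. Amer. Math. Soc. **349** (1997), 4159–4179.

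[3] J. Berkovits and V. Mustonen, *On the topological degree for mappings of monotone type*, Nonlinear Anal. **10** (1986), 1373–1383.

[4] F.E. Browder, *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann. **177** (1968), 283–301.

[5] F.E. Browder, *Fixed point theory and nonlinear problems*, Bull. Amer. Math. Soc. **9** (1983), 1–39.

[6] F.H. Clarke, Yu.S. Ledyaev, R.J. Stern and P.R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer (1998).

[7] B. Cornet and M.-O. Czarnecki, *Existence of generalized equilibria*, Nonlinear Anal. **44** (2001), 555–574.

[8] A. Granas and J. Dugundji, *Fixed Point Theory*, Springer (2003).

[9] T. Haddad, A. Jourani and L. Thibault, *Reduction of sweeping process to unconstrained differential inclusion*, Pac. J. Optim. **4** (2008), 493–512.

[10] S. Hu and N.S. Papageorgiou, *Generalizations of Browder's degree theory*, Trans. Amer. Math. Soc. **347** (1995), 233–259.

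[11] B.T. Kien and J.-C. Yao, *Localization of generalized normal maps and stability of variational inequalities in reflexive Banach spaces*, Set-Valued Anal. **16** (2008), 399–412.

[12] I.-S. Kim and M. Väth, *A degree theory for variational inequalities with sums of maximal monotone and $(S_+)$ operators*, Topol. Methods Nonlinear Anal. **47** (2016), 405–422.

[13] J. Kobayashi and M. Ôtani, *Topological degree for $(S)_+$-mappings with maximal monotone perturbations and its applications to variational inequalities*, Nonlinear Anal. **59** (2004), 147–172.

[14] W. Kryszewski and M. Maciejewski, *Degree for weakly upper semicontinuous perturbations of quasi-$m$-accretive operators*, arXiv:2008.06579.

[15] B.S. Mordukhovich, T.T.A. Nghia and D.T. Pham, *Full stability of general parametric variational systems*, arXiv:1708.06631.

[16] W. Ouyang and A. Milzarek, *From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials*, arXiv:2611.17164.

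[17] S.M. Robinson, *Localized normal maps and the stability of variational conditions*, Set-Valued Anal. **12** (2004), 259–274.

[18] M. Sebbah, *Stability of variational inequalities and prox-regularity in Hilbert space*, preprint hal-00965285 (2014).

[19] M. Sebbah and L. Thibault, *Metric projection and compatibly parameterized families of prox-regular sets in Hilbert space*, Nonlinear Anal. **75** (2012), 1547–1562.
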